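\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title[The local limit of nonlocal control in the source]{A short proof of the local limit for nonlocal optimal control in the source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of a theorem of J.~Mu\~{n}oz: as the horizon tends to zero, optimal sources for a nonlocal $p$-laplacian converge, along subsequences, to optimal sources for the local one. The domain is bounded and $C^1$, the Dirichlet datum is in $W^{1,p}(\R^N)$, and the coefficients are measurable and lie between positive constants. The kernels are radial, normalized, and satisfy a uniform fractional lower bound. The cost consists of a Lipschitz term in the state, an $L^{p'}$ penalty on the source and, possibly, an energy term. A change of the radial variable places all the difference quotients in one $L^p$ space, and no earlier nonlocal compactness or convergence theorem is needed. The same argument gives strong convergence of the controls and admits the energy term for every $1<p<\infty$.
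\end{abstract}
\maketitle

\section{Introduction}\label{S1}

Nonlocal models of diffusion replace derivatives by differences between points that are closer than a given length $\delta$, the \emph{horizon}. A basic test for such a model is that it should reproduce the classical one when $\delta\to0$. In optimal control the test concerns the optimal controls as well as the states.

For the $p$-laplacian controlled through its source, this convergence is the main result of Mu\~{n}oz \cite[Theorem 5]{M}. Its proof rests on several substantial theorems about nonlocal energies. The aim of this article is to prove it from textbook facts alone. We begin by fixing the setting and the two control problems.

\subsection{Hypotheses}\label{hyp}

The following assumptions hold throughout. Let $N\ge1$, $1<p<\infty$ and $p'=p/(p-1)$. Let $\Omega\subset\R^N$ be a bounded domain of class $C^1$, and put $\Omega_\delta=\{x:\operatorname{dist}(x,\Omega)<\delta\}$. We write $\sigma$ for the uniform probability measure on $S^{N-1}$, and $C_N=\int|\omega\cdot e_1|^p\,d\sigma(\omega)$.

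For each small $\delta>0$, the radial kernel $k_\delta(|z|)$ vanishes for $|z|\ge\delta$ and satisfies
\begin{gather}
C_N\int_{|z|<\delta}k_\delta(|z|)\,dz=1,\label{mass}\\
k_\delta(|z|)\ge c_0|z|^{-N+(1-s)p}\qquad\text{for }0<|z|<\delta,\label{lower}
\end{gather}
where $c_0>0$ and $s\in(0,1)$ do not depend on $\delta$.

Let $\mathcal H$ be the set of measurable functions that vanish outside $\Omega$ and take values in $[h_{\min},h_{\max}]\subset(0,\infty)$ on $\Omega$. For $h\in\mathcal H$ set $H(x',x)=(h(x')+h(x))/2$. With the abbreviation $[u]=u(x')-u(x)$, define
\begin{align*}
B_h(u,v)&=\int_{\Omega_\delta}\int_{\Omega_\delta}H(x',x)\,k_\delta(|x'-x|)\,\frac{|[u]|^{p-2}[u]\,[v]}{|x'-x|^p}\,dx'dx,\\
b_h(u,v)&=\int_\Omega h\,|\nabla u|^{p-2}\nabla u\cdot\nabla v\,dx.
\end{align*}
The form $B$ is obtained from $B_h$ on replacing $H$ by $1$. The energy spaces, which depend on $\delta$, are
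\[
X=\{u\in L^p(\Omega_\delta):B(u,u)<\infty\},\qquad
X_0=\{u\in X:u=0\text{ in }\Omega_\delta\setminus\Omega\}.
\]
Elements of $X_0$ and of $W_0^{1,p}(\Omega)$ are extended by zero to $\R^N$.

The boundary datum is any element of $W^{1-1/p,p}(\partial\Omega)$, and $u_0\in W^{1,p}(\R^N)$ is any fixed function with that trace. We also fix $h,h_0\in\mathcal H$, $\beta>0$, $\gamma\ge0$, and a measurable $G:\Omega\times\R\to[0,\infty)$ with
\[
G(\cdot,0)\in L^1(\Omega),\qquad |G(x,a)-G(x,b)|\le L|a-b|.
\]
In particular, $u\mapsto\int_\Omega G(x,u)\,dx$ is continuous on $L^p(\Omega)$.

\begin{remark}
These are the hypotheses of \cite{M}, without the unneeded restriction $N>ps$, and with four points made explicit. The bound \eqref{lower} is imposed only inside the horizon. The values of $u_0$ outside $\Omega$ come from a Sobolev extension. The function $G(\cdot,0)$ is integrable, since otherwise every cost is infinite. The energy term carries the same factor $\gamma$ in both costs below.

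We have also corrected one constant: \cite{M} prints $1/C_N$ in place of $C_N$ in \eqref{mass}. With that choice $B_h(v,v)$ tends to $C_N^2b_h(v,v)$ instead of $b_h(v,v)$, by Lemma \ref{L1} below. Our results cover that normalization too, by moving a constant from the kernel to the coefficients. The local coefficients are then $C_N^2h$ and $C_N^2h_0$.
\end{remark}

\subsection{Formulation of the problems}

\subsubsection{The nonlocal problem}
The state of a source $g\in L^{p'}(\Omega)$ is the solution of
\begin{equation}\label{nl}
u\in u_0+X_0,\qquad B_h(u,w)=\int_\Omega gw\,dx\quad\text{for all }w\in X_0.
\end{equation}
Problem $(\mathcal P^\delta)$ is to minimize, among the pairs $(g,u)$ that satisfy \eqref{nl}, the cost
\[
I_\delta(g,u)=\int_\Omega\big(G(x,u)+\beta|g|^{p'}\big)\,dx+\gamma B_{h_0}(u,u).
\]

\subsubsection{The local problem}
Here the state equation is
\begin{equation}\label{loc}
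u\in u_0+W_0^{1,p}(\Omega),\qquad b_h(u,w)=\int_\Omega gw\,dx\quad\text{for all }w\in W_0^{1,p}(\Omega).
\end{equation}
Problem $(\mathcal P^{loc})$ is to minimize, among the pairs that satisfy \eqref{loc}, the cost
\[
I(g,u)=\int_\Omega\big(G(x,u)+\beta|g|^{p'}\big)\,dx+\gamma b_{h_0}(u,u).
\]

Linear problems of this kind were studied by D'Elia and Gunzburger \cite{DG}. In \cite{M} the passage from $(\mathcal P^\delta)$ to $(\mathcal P^{loc})$ is proved for $\gamma=0$ (Theorem 5 there), and for $\gamma>0$ when $p=2$ (Theorem 6). Besides the fractional Sobolev embeddings, that proof uses three results:
\begin{itemize}
\item Ponce's compactness theorem \cite{P};
\item a weighted form of the Bourgain--Brezis--Mironescu formula \cite{BBM};
\item a lower bound for the limit of energies with measurable weights, to which the note \cite{M2} is devoted. Its proofs there use Lusin's theorem, with Vitali coverings or mollification, or else the biting lemma.
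\end{itemize}
Later work on control in the source treats linear peridynamics \cite{MSS} and nonlocal gradients \cite{CS,S}. Control in the coefficients is approached by duality in \cite{EB,SE}.

Two recent papers are the closest to our method. Fern\'andez Bonder and Salort \cite[Lemma 3.4]{FS} prove the weighted lower bound, for fractional kernels and anisotropic weights, by Young's inequality, discrete integration by parts and optimization over test functions. Foghem \cite{F} proves convergence of the states in the energy norm, for general radial kernels without weights, through convergence of the nonlinear forms and monotonicity inequalities.

Our simplification is to parametrize the length of an interaction by the kernel mass it encloses, as in the inverse distribution function construction of probability theory. The kernel then disappears from the measure, and all the energies, nonlocal and local, are expressed by \emph{one} norm. The weighted lower bound becomes weak lower semicontinuity of that norm, and convergence in energy becomes its Radon--Riesz property. The weight is never approximated and no dual problem appears. A single translation estimate gives the Poincar\'e inequality and compactness, both for fixed $\delta$ and for $\delta\to0$. That estimate is less general than Ponce's theorem, because it takes advantage of \eqref{lower} and of the Dirichlet condition.

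The remaining ideas are known. Moving a difference quotient onto a test function, and obtaining compactness from subadditivity of translations, are both used in \cite{BBM}. The product test functions of Lemma \ref{L1} and the averaging step of Lemma \ref{L2} also occur in \cite[Lemmas 3.4 and 2.1]{FS}. The comparisons of minimum energies and of costs follow \cite{M}. Deducing strong convergence of controls from convergence of their norms is standard; see for instance \cite[Corollary 4.13]{S}.

\subsection{Results and organization}

Section \ref{S2} contains the change of variable, the two lemmas on which everything depends, and the solution of the state equations. Section \ref{S3} shows that $(\mathcal P^\delta)$ has solutions; it serves only to ensure that the main theorem is not empty. The states are passed to the limit in Section \ref{S4}. The main result is Theorem \ref{main} in Section \ref{S5}. Together with Corollary \ref{cor} it contains Theorems 5 and 6 of \cite{M}. It also allows $\gamma>0$ for every $p\in(1,\infty)$, and gives strong instead of weak convergence of the controls.

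\section{Preliminary results and the state equation}\label{S2}

\subsection{Preliminaries}

Apart from basic measure theory and weak compactness, we use four facts from \cite{Br}.
\begin{enumerate}
\item[(F1)] (Kolmogorov--Riesz, Theorem 4.26.) A bounded set of functions in $L^p(\R^N)$ that vanish outside $\Omega$ is relatively compact if $\|w(\cdot+y)-w\|_p\to0$ as $y\to0$, uniformly on the set.
\item[(F2)] (Radon--Riesz, Proposition 3.32.) In a uniformly convex Banach space, in particular in any $L^q$ with $1<q<\infty$, if $F_j\rightharpoonup F$ and $\limsup\|F_j\|\le\|F\|$, then $F_j\to F$.
\item[(F3)] (Proposition 9.18.) A function in $L^p(\Omega)$ belongs to $W_0^{1,p}(\Omega)$ if and only if its extension by zero belongs to $W^{1,p}(\R^N)$.
\item[(F4)] (Corollary 3.23.) A continuous, convex, coercive functional on a reflexive Banach space attains its minimum.
\end{enumerate}
The letters $c$ and $C$ denote positive constants independent of $\delta$.

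By \eqref{mass} and \eqref{lower}, the map
\[
r\longmapsto t=C_N\int_{|z|<r}k_\delta(|z|)\,dz
\]
is an increasing homeomorphism of $[0,\delta]$ onto $[0,1]$. Let $r_\delta(t)$ be its inverse. Equip $\Sigma=S^{N-1}\times(0,1)$ with the probability measure $d\mu=d\sigma(\omega)\,dt$. In polar coordinates, for every Borel function $\Phi\ge0$,
\begin{equation}\label{polar}
C_N\int_{\R^N}k_\delta(|z|)\,\Phi(z)\,dz=\int_\Sigma\Phi(r_\delta(t)\omega)\,d\mu.
\end{equation}
For $x\in\R^N$ and $(\omega,t)\in\Sigma$ define
\[
D_\delta v(x,\omega,t)=\frac{v(x+r_\delta(t)\omega)-v(x)}{r_\delta(t)},\qquad
D_0v(x,\omega,t)=\nabla v(x)\cdot\omega.
\]
Let $Y=L^p(\R^N\times\Sigma)$, and put
\[
\|F\|_h^p=\frac1{C_N}\int_\Omega\int_\Sigma h(x)\,|F|^p\,d\mu\,dx.
\]
This is a weighted $L^p$ norm on $\Omega\times\Sigma$. It is equivalent to the usual one and does not depend on $\delta$.

By symmetry, $H(x',x)$ can be replaced by $h(x)$ in $B_h$. So \eqref{polar} and the definition of $C_N$ give, for every $h\in\mathcal H$,
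\begin{equation}\label{norms}
B_h(v,v)=\|D_\delta v\|_h^p,\qquad b_h(v,v)=\|D_0v\|_h^p.
\end{equation}
If $w\in L^p(\R^N)$ vanishes outside $\Omega$, the only pairs that contribute to its energy have $|x'-x|<\delta$ and at least one point in $\Omega$. Such pairs lie in $\Omega_\delta\times\Omega_\delta$ and have $H\ge h_{\min}/2$. Hence
\begin{equation}\label{compare}
\|D_\delta w\|_Y^p=C_NB(w,w)\le\frac{2C_N}{h_{\min}}\|D_\delta w\|_h^p.
\end{equation}
In particular, such a $w$ is in $X_0$ exactly when $D_\delta w\in Y$.

Since $0<r_\delta<\delta$, the operators $D_\delta$ behave like ordinary difference quotients.

\begin{lemma}\label{L1}
\emph{(a)} If $v\in W^{1,p}(\R^N)$, then $\|D_\delta v\|_Y\le\|\nabla v\|_p$, and $D_\delta v\to D_0v$ in $Y$ as $\delta\to0$. In particular, $u_0\in X$ and $W_0^{1,p}(\Omega)\subset X_0$.

\emph{(b)} Suppose that, along a sequence $\delta\to0$, $w_\delta\to w$ in $L^p(\R^N)$ and $D_\delta w_\delta\rightharpoonup F$ in $Y$. Then $w\in W^{1,p}(\R^N)$ and $F=D_0w$.
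\end{lemma}

\begin{proof}
(a) We have $D_\delta v=\int_0^1\nabla v(x+\tau r_\delta(t)\omega)\cdot\omega\,d\tau$ almost everywhere. Minkowski's inequality gives the bound, and also
\[
\|D_\delta v-D_0v\|_Y\le\sup_{|y|\le\delta}\|\nabla v(\cdot+y)-\nabla v\|_p\longrightarrow0.
\]

(b) For $\varphi\in C_c^\infty(\R^N)$ and $\psi\in L^\infty(\Sigma)$, a translation in $x$ gives
\[
\iint\varphi\psi\,D_\delta w_\delta\,dx\,d\mu
=\iint\psi\,w_\delta(x)\,\frac{\varphi(x-r_\delta(t)\omega)-\varphi(x)}{r_\delta(t)}\,dx\,d\mu.
\]
The last quotient tends uniformly to $-\omega\cdot\nabla\varphi$ and vanishes for $x$ outside a fixed bounded set. Therefore
\begin{equation}\label{parts}
\iint\varphi\psi\,F\,dx\,d\mu=-\iint\psi\,w\;\omega\cdot\nabla\varphi\,dx\,d\mu.
\end{equation}
Take $\psi=N\omega_i$. Since $N\int\omega_i\,\omega\,d\sigma=e_i$, we find $\partial_iw=N\int_\Sigma\omega_iF\,d\mu\in L^p(\R^N)$. We may now integrate by parts in \eqref{parts}, which shows that $F-D_0w$ annihilates every product $\varphi\psi$. These products span a dense subspace of $L^{p'}(\R^N\times\Sigma)$, so $F=D_0w$.
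\end{proof}

\begin{lemma}\label{L2}
For all $\delta>0$, $w\in X_0$ and $y\in\R^N$,
\begin{equation}\label{transl}
\|w(\cdot+y)-w\|_p\le C\,(|y|^s+|y|)\,\|D_\delta w\|_Y,\qquad
\|w\|_p\le C\|D_\delta w\|_Y.
\end{equation}
Consequently, for each $R$, the union over $\delta$ of the sets $\{w\in X_0:\|D_\delta w\|_Y\le R\}$ is relatively compact in $L^p(\R^N)$.
\end{lemma}

\begin{proof}
Put $m(y)=\|w(\cdot+y)-w\|_p$, $M(\rho)=\sup_{|y|\le\rho}m(y)$ and $A=\|D_\delta w\|_Y$. The function $m$ is continuous and subadditive, and by \eqref{polar}
\begin{equation}\label{A}
A^p=\int_\Sigma\Big(\frac{m(r_\delta(t)\omega)}{r_\delta(t)}\Big)^pd\mu
=C_N\int_{\R^N}k_\delta(|z|)\,\frac{m(z)^p}{|z|^p}\,dz.
\end{equation}
For $|y|\le\rho$, average the inequality $m(y)\le m(z)+m(y-z)$ over the ball $|z-y/2|<\rho/2$. This ball lies in $\{|z|<\rho\}$ and is invariant under $z\mapsto y-z$. Writing $\avg$ for the mean value, we get
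\begin{equation}\label{avg}
M(\rho)\le2^{N+1}\avg_{|z|<\rho}m(z).
\end{equation}

Let $\rho\le\delta$. By \eqref{lower}, $k_\delta(|z|)|z|^{-p}\ge c_0\rho^{-N-sp}$ for $0<|z|<\rho$. So \eqref{A} bounds the mean of $m^p$ over this ball by $C\rho^{sp}A^p$. H\"older's inequality and \eqref{avg} give $M(\rho)\le C\rho^sA$.

Let $\rho>\delta$ and $0<\tau<\rho$. Cut the segment from $0$ to $\tau\omega$ into at most $\rho/r_\delta(t)$ steps of length $r_\delta(t)$ and a remainder shorter than $\delta$. Subadditivity gives
\[
m(\tau\omega)\le\rho\,\frac{m(r_\delta(t)\omega)}{r_\delta(t)}+M(\delta).
\]
Integrate over $\Sigma$ and use \eqref{A} and H\"older's inequality. The mean of $m$ over each sphere $|z|=\tau$ is then at most $\rho A+M(\delta)$, and so is its mean over the ball $|z|<\rho$. By \eqref{avg} and the first case, $M(\rho)\le C(\rho+\delta^s)A\le C(\rho+\rho^s)A$.

This proves the first inequality in \eqref{transl}. The second follows by taking $|y|=1+\operatorname{diam}\Omega$, for which $m(y)=2^{1/p}\|w\|_p$. Compactness follows from (F1).
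\end{proof}

\subsection{The state equation}

Write $V_\delta=X_0$ for $\delta>0$, and $V_0=W_0^{1,p}(\Omega)$. For $\delta\ge0$ define
\[
E_\delta(g,v)=\frac1p\|D_\delta v\|_h^p-\int_\Omega gv\,dx.
\]
By \eqref{norms}, these are the nonlocal and local Dirichlet energies.

\begin{lemma}\label{L3}
Let $\delta\ge0$ and $g\in L^{p'}(\Omega)$. Then $E_\delta(g,\cdot)$ has a unique minimizer $S_\delta g$ on $u_0+V_\delta$. It is the unique solution of \eqref{nl} if $\delta>0$, and of \eqref{loc} if $\delta=0$. For $g$ in a bounded set, $\|D_\delta(S_\delta g-u_0)\|_Y$ is bounded uniformly in $\delta$.
\end{lemma}

\begin{proof}
For $w\in V_\delta$ we have $\|w\|_p\le C\|D_\delta w\|_Y$ and $\|D_\delta w\|_Y\le C\|D_\delta w\|_h$. This is \eqref{transl} and \eqref{compare} if $\delta>0$, and is classical if $\delta=0$. The space $V_\delta$ is complete for the norm $\|D_\delta w\|_Y$: when $\delta>0$, a Cauchy sequence converges in $L^p$, and a subsequence that converges almost everywhere identifies the limit of its difference quotients. Being isometric to a closed subspace of $Y$, the space $V_\delta$ is reflexive.

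On $V_\delta$, the map $w\mapsto E_\delta(g,u_0+w)$ is continuous and strictly convex. Since $\|D_\delta u_0\|_h\le C$ by Lemma \ref{L1}(a),
\[
E_\delta(g,u_0+w)-E_\delta(g,u_0)\ge c\|D_\delta w\|_Y^p-C\|g\|_{p'}\|D_\delta w\|_Y-C.
\]
By (F4) there is a unique minimizer. At the minimizer the left side is nonpositive, which gives the bound. Finally, the state equation says that the G\^ateaux derivative of this convex functional vanishes, and that is equivalent to minimality.
\end{proof}

\section{Existence of nonlocal optimal controls}\label{S3}

\begin{theorem}\label{exist}
Under the hypotheses of Subsection \ref{hyp}, each problem $(\mathcal P^\delta)$ has a solution.
\end{theorem}

\begin{proof}
Let $(g_j,u_j)$ be a minimizing sequence. As $\beta>0$, the sources are bounded in $L^{p'}(\Omega)$. By Lemmas \ref{L3} and \ref{L2} we may assume that $g_j\rightharpoonup g$, and that $u_j\to v$ in $L^p$ and almost everywhere. Then $D_\delta u_j\to D_\delta v$ almost everywhere. Fatou's lemma gives $v\in u_0+X_0$ and
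\[
E_\delta(g,v)\le\liminf_jE_\delta(g_j,u_j)\le\lim_jE_\delta(g_j,S_\delta g)=E_\delta(g,S_\delta g).
\]
Thus $v=S_\delta g$. Fatou's lemma and weak lower semicontinuity of the $L^{p'}$ norm also give $I_\delta(g,v)\le\liminf_jI_\delta(g_j,u_j)$.
\end{proof}

\section{Convergence of the states as $\delta\to0$}\label{S4}

\begin{theorem}\label{states}
Assume the hypotheses of Subsection \ref{hyp}, and let $g_\delta\rightharpoonup g$ in $L^{p'}(\Omega)$ along a sequence $\delta\to0$. Put $u_\delta=S_\delta g_\delta$ and $u=S_0g$. Then
\begin{gather}
u_\delta\to u\ \text{ in }L^p(\Omega),\qquad E_\delta(g_\delta,u_\delta)\to E_0(g,u),\label{c1}\\
B_{h_0}(u_\delta,u_\delta)\to b_{h_0}(u,u),\qquad B(u_\delta-u,u_\delta-u)\to0.\label{c2}
\end{gather}
\end{theorem}

\begin{proof}
It is enough to show that every subsequence has a further one along which these limits hold. Put $w_\delta=u_\delta-u_0$. By Lemmas \ref{L3} and \ref{L2} we may assume that $w_\delta\to w$ in $L^p(\R^N)$ and that $D_\delta w_\delta$ converges weakly in $Y$. Let $v=u_0+w$. Lemma \ref{L1} and (F3) show that $w\in W_0^{1,p}(\Omega)$ and $D_\delta u_\delta\rightharpoonup D_0v$. Also $\int_\Omega g_\delta u_\delta\to\int_\Omega gv$. Hence
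\begin{align*}
E_0(g,u)\le E_0(g,v)&\le\liminf E_\delta(g_\delta,u_\delta)\\
&\le\limsup E_\delta(g_\delta,u_\delta)\le\lim E_\delta(g_\delta,u)=E_0(g,u).
\end{align*}
The first inequality is the minimality of $u$, and the second is weak lower semicontinuity of $\|\cdot\|_h$. The last one is the minimality of $u_\delta$. Lemma \ref{L1}(a) shows that $u$ is admissible there, and gives the final equality.

All the terms are therefore equal. By uniqueness $v=u$, and \eqref{c1} follows. Subtracting the source terms from the energies, we get $\|D_\delta u_\delta\|_h\to\|D_0u\|_h$. By (F2),
\[
D_\delta u_\delta\to D_0u\quad\text{strongly in }L^p(\Omega\times\Sigma).
\]
The first limit in \eqref{c2} now follows from \eqref{norms} with the weight $h_0$. Since also $D_\delta u\to D_0u$, the second follows from \eqref{compare} applied to $u_\delta-u$.
\end{proof}

\section{Convergence of the optimal controls}\label{S5}

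\begin{theorem}\label{main}
Assume the hypotheses of Subsection \ref{hyp}, with any $1<p<\infty$ and $\gamma\ge0$. Let $(g_\delta,u_\delta)$ solve $(\mathcal P^\delta)$ along a sequence $\delta\to0$. Then there are a subsequence and a pair $(g,u)\in L^{p'}(\Omega)\times(u_0+W_0^{1,p}(\Omega))$ with the following properties.
\begin{enumerate}
\item $g_\delta\to g$ strongly in $L^{p'}(\Omega)$, $u_\delta\to u$ strongly in $L^p(\Omega)$, and $B(u_\delta-u,u_\delta-u)\to0$.
\item The pair $(g,u)$ satisfies \eqref{loc}, and
\begin{multline*}
\lim_{\delta\to0}\,\min_{v\in u_0+X_0}\Big\{\frac1pB_h(v,v)-\int_\Omega g_\delta v\,dx\Big\}\\
=\min_{v\in u_0+W_0^{1,p}(\Omega)}\Big\{\frac1pb_h(v,v)-\int_\Omega gv\,dx\Big\}.
\end{multline*}
\item The pair $(g,u)$ solves $(\mathcal P^{loc})$, and $I_\delta(g_\delta,u_\delta)\to I(g,u)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each fixed $f\in L^{p'}(\Omega)$, optimality and Theorem \ref{states} give
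\begin{equation}\label{opt}
I_\delta(g_\delta,u_\delta)\le I_\delta(f,S_\delta f)\longrightarrow I(f,S_0f).
\end{equation}
The choice $f=0$ shows that $\beta\|g_\delta\|_{p'}^{p'}$ is bounded. Pass to a subsequence with $g_\delta\rightharpoonup g$, and let $u=S_0g$. Theorem \ref{states} gives part (2), the assertions on the states in part (1), and
\begin{equation}\label{cost}
I_\delta(g_\delta,u_\delta)=I(g,u)+\beta\big(\|g_\delta\|_{p'}^{p'}-\|g\|_{p'}^{p'}\big)+o(1).
\end{equation}
Comparison with \eqref{opt} for $f=g$ yields $\limsup\|g_\delta\|_{p'}\le\|g\|_{p'}$. By (F2), $g_\delta\to g$ strongly, and then $I_\delta(g_\delta,u_\delta)\to I(g,u)$ by \eqref{cost}. In the limit, \eqref{opt} reads $I(g,u)\le I(f,S_0f)$ for every $f$, which proves part (3).
\end{proof}

\subsection{The case $p=2$}

The quadratic case needs no separate proof of convergence. It only remains to record uniqueness.

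\begin{corollary}\label{cor}
In Theorem \ref{main}, suppose that $p=2$ and that $G(x,\cdot)$ is convex for almost every $x$. Then $(\mathcal P^{loc})$ has exactly one solution, and the conclusions hold without passing to a subsequence.
\end{corollary}

\begin{proof}
The map $S_0$ is affine and $\beta>0$, so $f\mapsto I(f,S_0f)$ is strictly convex. Its minimizer is thus unique, and all the subsequences supplied by Theorem \ref{main} have the same limit.
\end{proof}

\end{document}
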